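\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{The tail-index of homogenized stochastic gradient descent\\ up to a dimension-free error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogenized stochastic gradient descent, a diffusion model of SGD, develops heavy tails as time grows. Jiao and Keller-Ressel enclosed its tail-index between two explicit bounds, which can be $d-1$ apart in dimension $d$. We give a formula in terms of the singular values of the data that determines the tail-index up to an additive error of $10r/(1-r)^2$, where $r^2$ is the ratio of the learning rate to the mean-square stability threshold. This error bound has no other dependence on the dimension, the data, the batch size or the regularization. As consequences, we obtain the exact high-dimensional limit of the rescaled tail-index, which both earlier bounds miss in general, and the exact constant term in its expansion for small learning rates.
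\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is driven by noise whose strength grows with the loss. This feedback can produce heavy-tailed parameter distributions even from light-tailed data \cite{GSZ,HM}. The tail-index measures the effect, and one would like to compute it from the data and the optimization parameters. For least squares, G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ} and Damek and Mentemeier \cite{DM} characterize it through the growth of moments of random matrix products, in the tradition of Kesten \cite{Kesten}. Their characterization becomes tractable when the data distribution is rotation invariant. For diffusion models, Mori et al.\ \cite{Mori} derive power laws under an isotropic approximation, and Schertzer and Pillaud-Vivien \cite{SPV} prove that heavy tails appear in the long run.

The closest earlier work is that of Jiao and Keller-Ressel \cite{JKR}, who study homogenized SGD (hSGD) \cite{Paquette,Mori} for an arbitrary data matrix with singular values $\lambda_1\ge\dots\ge\lambda_d$. They prove explicit upper and lower bounds on the tail-index, and we are not aware of sharper ones. The distance between their bounds is $\sum_{i\ge2}\lambda_i^2/\lambda_1^2$. This is small when one singular value dominates. It is of order $d$ for well-conditioned data, however, and it does not shrink with the learning rate. In high dimension the tail-index is itself typically of order $d$, so the bounds leave even its leading term open. In this paper we find that term and control the remainder uniformly.

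\subsection{Our contribution}
\begin{itemize}
\item We define a number $\widehat\eta$ by an explicit optimization over two real variables and show that it approximates the tail-index with a dimension-free error (Theorem~\ref{thm:main}). The error tends to zero, uniformly over all data matrices, as the learning rate becomes small relative to the stability threshold.
\item We compute the limit of the tail-index divided by $d$ in high dimension. Unless the limiting spectrum is degenerate, both bounds of \cite{JKR} are off by a positive multiple of $d$ (Corollary~\ref{cor:high}).
\item For fixed data and vanishing learning rate, we determine the tail-index up to $o(1)$ in closed form (Corollary~\ref{cor:small}).
\item We also give two elementary bounds, useful in low dimension, which strictly improve both bounds of \cite{JKR} for all anisotropic data and all learning rates below the threshold (Proposition~\ref{prop:elem}).
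\end{itemize}

The proof starts from the observation that, on polynomials, the leading part of the generator of hSGD is a self-adjoint operator of the type that describes pairing of bosons. Several of our tools are borrowed. Operator formulations of Lyapunov exponents appear in \cite{TK}. The square roots in our formula are those of Bogoliubov's diagonalization \cite{Bog}. Our test polynomials are variants of number-projected pair states \cite{DMP,JTC}, and our localization argument is a discrete IMS formula, as in \cite{LS}. The work lies in making these tools accurate to a bounded number of moments, uniformly in the spectrum.

\section{Background}

\subsection{Empirical risk minimization}
We use the setting of \cite{JKR}. Given a design matrix $A\in\R^{n\times d}$, labels $b\in\R^n$ and $\delta\ge0$, the objective is the ridge regression risk
\[
f(x)=\frac1{2n}|Ax-b|^2+\frac\delta2|x|^2 .
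\]
Let $A=P\Sigma Q^\top$ be a singular value decomposition, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d$. As in \cite{JKR}, the following is assumed throughout.

\begin{assumption}
We have $\lambda_d>0$, and the least-squares solution $x^*$ satisfies $Ax^*\ne b$.
\end{assumption}

\subsection{Homogenized stochastic gradient descent}
With learning rate $\gamma$ and batch size $B$, hSGD is the solution of
\[
dX_t=-\gamma\nabla f(X_t)\,dt+\frac{\gamma}{n\sqrt B}\,|AX_t-b|\,(A^\top A)^{1/2}\,dW_t
\]
from a deterministic starting point. After a rotation of the Brownian motion, the process $Z_t=\Sigma Q^\top(X_t-x^*)/|Ax^*-b|$ solves
\begin{equation}\label{eq:Z}
dZ^i_t=-\theta_i(Z^i_t-\mu_i)\,dt+\sqrt{2s_i(1+|Z_t|^2)}\,dW^i_t .
\end{equation}
The constant vector $\mu$ will play no role. The other parameters, and their ratios, are
\[
\theta_i=\gamma\Big(\frac{\lambda_i^2}{n}+\delta\Big),\qquad
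s_i=\frac{\gamma^2\lambda_i^4}{2n^2B},\qquad a_i=\frac{s_i}{\theta_i}.
\]
We will repeatedly use that, for every $k\ge0$,
\begin{equation}\label{eq:order}
\theta_i,\quad s_i,\quad a_i,\quad \frac{a_i}{\theta_i},\quad \frac{\sqrt{s_i}}{\theta_i+k}
\qquad\text{are nonincreasing in } i .
\end{equation}
Finally, set
\[
\gamma_c=2nB\Big(\sum_{i=1}^d\frac{\lambda_i^4}{\lambda_i^2+n\delta}\Big)^{-1},\qquad
\rho=\frac{\gamma}{\gamma_c}=\sum_{i=1}^d a_i,\qquad r=\sqrt\rho .
\]

\subsection{Heavy-tailed distributions}
\begin{definition}[\cite{JKR}]
The \emph{asymptotic tail-index} of hSGD is
\[
\eta=\sup\big\{p\ge0:\ \limsup_{t\to\infty}\E|X_t|^p<\infty\big\}.
\]
\end{definition}
Replacing $X$ by $Z$ does not change $\eta$. The bounds of \cite[Theorems 3.4 and 3.5]{JKR} read
\begin{equation}\label{eq:JKR}
\eta_*:=1+\frac1{a_1}-\sum_{i=2}^d\frac{\lambda_i^2}{\lambda_1^2}\ \le\ \eta\ \le\ \eta^*:=1+\frac1{a_1},
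\end{equation}
where the lower bound requires a condition on $\gamma$ equivalent to $\eta_*>2$. Since $a_i/a_1\le\lambda_i^2/\lambda_1^2$, we have $\eta_*\le2+(1-\rho)/a_1$. Their condition therefore implies $\gamma<\gamma_c$, which is the only restriction we will impose.

\subsection{Moment stability}
The part of the generator of \eqref{eq:Z} that commutes with dilations is
\[
\cL=|z|^2\sum_i s_i\partial_i^2-\sum_i\theta_iz_i\partial_i .
\]
It is the generator of a linear equation. Indeed, let $D=\operatorname{diag}(\theta_i)$ and $\Gamma=\operatorname{diag}(\sqrt{2s_i})$, let $\mathbf W$ be a $d\times d$ matrix of independent Brownian motions, and solve
\[
dM_t=-DM_t\,dt+\Gamma\,d\mathbf W_t\,M_t,\qquad M_0=\mathrm{Id}.
\]
Then $M_tz$ has generator $\cL$. The next lemma is a form of the classical Lyapunov criterion for moment stability (cf.\ \cite{Khas}). We prove it in Supplement~\ref{sm:lemmas}.

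\begin{lemma}\label{lem:stab}
For real $p\ge2$ the following are equivalent.
\begin{enumerate}
\item[(i)] $p<\eta$.
\item[(ii)] $\E\|M_j\|^p\to0$ as $j\to\infty$ through the integers.
\item[(iii)] There is a $C^2$ function $V$ on $\R^d\setminus\{0\}$, positively homogeneous of degree $p$, with $V>0$ and $\cL V<0$.
\end{enumerate}
In (iii) one can arrange that $V^{1/p}$ is a norm.
\end{lemma}

\section{Theoretical results}

\subsection{Comparison to a variational problem}
Call $(k,y)$ \emph{admissible} if $k\ge0$ and $0\le y\le y_{\max}(k):=(\theta_1+k)^2/(4s_1)$. For such pairs define
\[
\omega_i=\sqrt{(\theta_i+k)^2-4s_iy},\qquad u_i=\frac{\theta_i+k-\omega_i}{2},\qquad U(k,y)=\sum_{i=1}^d u_i .
\]
The square roots are real by \eqref{eq:order}. Our formula for the tail-index is
\begin{equation}\label{eq:etahat}
\widehat\eta=2+\inf_{k>0}\frac{I(k)}{k},\qquad I(k)=\max_{0\le y\le y_{\max}(k)}\big[y-U(k,y)\big].
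\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma<\gamma_c$ and $r=\sqrt{\gamma/\gamma_c}$. Then the asymptotic tail-index of hSGD satisfies
\begin{equation}\label{eq:main}
\widehat\eta-\frac{10\,r}{(1-r)^2}\ \le\ \eta\ \le\ \widehat\eta+\frac{3\,r}{(1-r)^2}.
\end{equation}
Moreover, both $\eta$ and $\widehat\eta$ belong to $[\,2+(1-\rho)/a_1,\ \eta^*]\subseteq[\eta_*,\eta^*]$.
\end{theorem}

Multiplying all $\theta_i$ and $s_i$ by one constant is a change of time. It leaves $\eta$, $\widehat\eta$ and the $a_i$ unchanged. From now on we therefore normalize
\[
\theta_1=1,\qquad a:=a_1=s_1,\qquad\text{so that}\qquad a_i\le a\theta_i\quad\text{and}\quad a\le\rho .
\]
The last assertion of Theorem~\ref{thm:main} is contained in the following lemma, proved in Supplement~\ref{sm:lemmas}, and in the proposition after it.

\begin{lemma}\label{lem:I}
Let $\rho<1$.
\begin{enumerate}
\item[(a)] Every admissible pair satisfies $U(k,y)\le\rho(1+k)/(2a)$.
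\item[(b)] We have $(1-\rho)/a\le\widehat\eta-2\le1/a-1$. The infimum in \eqref{eq:etahat} is attained at some $k_*\in[(1-r)^2,(1+r)^2]$.
\item[(c)] For every $y>0$ there is $k\ge0$ such that $(k,y)$ is admissible, $(\widehat\eta-2)k+U(k,y)\le y$ and $U(k,y)\le ry$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:elem}
Let $\rho<1$, and let $q_-,q_+\in(0,1/a)$ be the unique solutions of
\[
\sum_{i=1}^d\frac{s_i}{\min_{l\le i}(\theta_l-q_-s_l)}=1,\qquad
\sum_{i=1}^d\frac{s_i}{\max_{l\le i}(\theta_l-q_+s_l)}=1 .
\]
Then
\[
2+\frac{1-\rho}{a}\ \le\ 2+q_-\ \le\ \eta\ \le\ 2+q_+\ \le\ \eta^* .
\]
The first inequality is strict if $\lambda_d<\lambda_1$, and the last is strict if $d\ge2$.
\end{proposition}

\begin{proof}
For $0\le q<1/a$ put $\phi_i=\theta_i-qs_i>0$. Both sums increase strictly and continuously in $q$, from a value at most $\rho$ to infinity. This defines $q_\pm$.

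Let $p=2+q$ and $V=(\sum_iw_iz_i^2)^{p/2}$ with $w_i>0$, and put $T=\sum_is_iw_i$. For $|z|=1$, write $[\,\cdot\,]$ for the average with weights $z_i^2$. Differentiation gives
\[
\cL V=p\,[w]^{p/2-2}\big(T[w]+q[sw^2]-[w][\theta w]\big).
\]
First take $w_i=1/\min_{l\le i}\phi_l$. This sequence is nondecreasing, while $\theta_iw_i$ is nonincreasing, because
\[
\theta_{i+1}w_{i+1}=\max\{\theta_{i+1}w_i,\ (1-qa_{i+1})^{-1}\}\le\theta_iw_i .
\]
Chebyshev's sum inequality gives $[w][\theta w]\ge[\theta w^2]$. As $\phi_iw_i\ge1$, the last factor in $\cL V$ is at most $(T-1)[w]$, which is negative for $q<q_-$. Lemma~\ref{lem:stab} yields $\eta\ge2+q_-$.

Next take $q=q_+$ and $w_i=1/\max_{l\le i}\phi_l$. Now $w_i$ and $\theta_iw_i$ are both nonincreasing and $\phi_iw_i\le1$, so $\cL V\ge0$. Hence $\E V(M_tz)\ge V(z)$ for all $t$, and Lemma~\ref{lem:stab} yields $\eta\le2+q_+$.

For the first choice of weights, $\theta_iw_i=\max_{l\le i}(\theta_i/\theta_l)(1-qa_l)^{-1}\le(1-qa)^{-1}$, strictly if $q>0$ and $\lambda_i<\lambda_1$. Thus $1\le\rho/(1-q_-a)$, strictly if $\lambda_d<\lambda_1$. Keeping only the first term in the equation for $q_+$ gives $a/(1-q_+a)\le1$, strictly if $d\ge2$.
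\end{proof}

To go further we work with polynomials. Substitute $z_i=s_i^{1/4}x_i$, and let $\cP_p$ be the space of homogeneous polynomials of degree $p$ in $x$. We use the Bargmann inner product \cite{Barg}, in which the monomials $x^N/\sqrt{N!}$, $N\in\mathbb N_0^d$, are orthonormal. Multiplication by $x_i$ is then adjoint to $\partial_{x_i}$, so
\begin{equation}\label{eq:pair}
\cL=K^*K-\Theta,\qquad K=\sum_iK_i,\quad K_i=\sqrt{s_i}\,\partial_{x_i}^2,\qquad \Theta=\sum_i\theta_iN_i .
\end{equation}
Here $N_i=x_i\partial_{x_i}$ multiplies a monomial by its $i$-th exponent. We identify such diagonal operators with functions of the multi-index $N$. In particular, $\cL$ is self-adjoint on $\cP_p$. For integers $p\ge2$ let
\[
\kappa_p=\max_{0\ne F\in\cP_p}\frac{\|KF\|^2}{\langle F,\Theta F\rangle}.
\]
Write $\eta(c)$ for the tail-index of \eqref{eq:Z} with every $s_i$ replaced by $cs_i$. The next lemma, also proved in Supplement~\ref{sm:lemmas}, connects $\kappa_p$ to the tail-index and allows us to pass between integer and real moments.

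\begin{lemma}\label{lem:poly}
Let $c>0$.
\begin{enumerate}
\item[(a)] If $p\ge2$ is an integer and $\eta(c)>p$, then $c\kappa_p<1$. For even $p$ the converse holds.
\item[(b)] If $2\le p\le p'$ are real and $\eta(c)>p$, then $\eta\big(c\,\frac{p-1}{p'-1}\big)>p'$.
\end{enumerate}
\end{lemma}

The Cauchy--Schwarz inequality gives $\kappa_2=\rho$. Thus $\eta>2$ exactly when $\gamma<\gamma_c$, which recovers the known stability threshold (cf.\ \cite{Paquette}). We assume $\rho<1$ in the rest of this section.

\subsection{Upper bound for the asymptotic tail-index}
We test $\cL$ on polynomials of odd degree. For $t_1\ge\dots\ge t_d>0$ and $j\ge0$ put
\[
F_j=\frac{x_1}{j!}\Big(\frac12\sum_it_ix_i^2\Big)^j,\qquad G_j=\|F_j\|^2,\qquad
\bar N_i(j)=\frac{\langle F_j,(N_i-\mathbf 1_{i=1})F_j\rangle}{G_j}.
\]
Then $\sum_i\bar N_i(j)=2j$. Let $\xi_j=G_{j-1}/G_j$, and let $\alpha_1=3$ and $\alpha_i=1$ for $i\ge2$. The purpose of the factor $x_1$ is to force the monotonicity in the following lemma.

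\begin{lemma}\label{lem:trial}
For all $j\ge1$ and all $i$,
\[
\bar N_i(j)=\xi_jt_i^2\big(\bar N_i(j-1)+\alpha_i\big),\qquad \xi_jt_1^2\le1,\qquad \bar N_i(j)\ge\bar N_i(j-1).
\]
\end{lemma}

\begin{proof}
Expanding in monomials gives
\[
G(w):=\sum_jG_jw^j=\prod_i(1-t_i^2w)^{-\alpha_i/2},\qquad \bar N_i(j)\,G_j=t_i\partial_{t_i}G_j .
\]
The recursion follows by comparing coefficients in $(1-t_i^2w)\,t_i\partial_{t_i}G=\alpha_it_i^2wG$. The second claim holds because $(1-t_1^2w)G(w)$ has nonnegative coefficients.

The third claim is clear for $j=1$. Suppose that $D_i:=\bar N_i(j)-\bar N_i(j-1)\ge0$ for all $i$. By the first two claims,
\[
\bar N_i(j)\le\frac{\xi_j}{\xi_{j+1}}\bar N_i(j+1)=\bar N_i(j)+\xi_jt_i^2D_i\le\bar N_i(j)+D_i .
\]
Summing the right inequality and using $\sum_iD_i=2$ gives $\xi_j\le\xi_{j+1}$. The left inequality then gives $\bar N_i(j+1)\ge\bar N_i(j)$.
\end{proof}

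\begin{proposition}\label{prop:up}
Let $m\ge1$ be an integer, $k>0$ and $0<c\le1$. If $\eta(c)>2m+1$, then
\[
2mck<1+I(k)+(1-c)\frac{\rho(1+k)}{2a}.
\]
\end{proposition}

\begin{proof}
We begin with $c=1$. For $0<y\le y_{\max}(k)$ let $v_i=\theta_i+k-u_i$, so that $u_iv_i=s_iy$, and choose
\[
t_i=\frac{u_i}{\sqrt{s_iy}}=\sqrt{\frac{u_i}{v_i}}\in(0,1].
\]
Since $t_i+1/t_i=(\theta_i+k)/\sqrt{s_iy}$, both $t_i$ and $u_i$ are nonincreasing in $i$ by \eqref{eq:order}.

As $y\downarrow0$ we have $t_1\to0$. Summing the recursion of Lemma~\ref{lem:trial} gives $2m\le\xi_mt_1^2(2m+d)$, so $\xi_m\to\infty$. At $y=y_{\max}(k)$ we have $t_1=1$, so $\xi_m\le1$. By continuity we can fix $y$ with $\xi_m=1$.

The identity $t_ix_i^2F_{m-1}=(N_i-\mathbf 1_{i=1})F_m$ gives $\sqrt y\,\langle F_{m-1},KF_m\rangle=G_m\sum_iv_i\bar N_i(m)$. Expanding $\|KF_m-\sqrt y\,F_{m-1}\|^2\ge0$, we obtain
\[
\frac{\|KF_m\|^2}{G_m}\ge2\sum_iv_i\bar N_i(m)-y .
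\]
Let $D_i=\bar N_i(m)-\bar N_i(m-1)$. These numbers are nonnegative and sum to $2$, so the recursion yields
\[
\sum_iv_i\bar N_i(m)=\sum_iu_i\bar N_i(m)+U+2u_1-\sum_iu_iD_i\ \ge\ \sum_iu_i\bar N_i(m)+U .
\]
Now use $u_i+v_i=\theta_i+k$ and $\langle F_m,\Theta F_m\rangle/G_m=1+\sum_i\theta_i\bar N_i(m)$. The result is
\[
\frac{\langle F_m,\cL F_m\rangle}{G_m}\ge2mk-1-y+U(k,y).
\]
By Lemma~\ref{lem:poly}(a) the left side is negative if $\eta>2m+1$.

For general $c$, apply this argument to the coefficients $cs_i$. This replaces $U(k,y)$ by $U(k,cy)$. After renaming $cy$ as $y$, we get an admissible pair with $2mk<1+y/c-U(k,y)$. Hence $2mck<c+I(k)+(1-c)U(k,y)$, and Lemma~\ref{lem:I}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $k=k_*$ and $p_0=\widehat\eta-1+1/k$. Then $(p_0-1)k=1+I(k)$. Since $1/k\le(1-r)^{-2}$, we have $p_0\le\widehat\eta+2r/(1-r)^2$. It therefore suffices to prove
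\[
\eta\le p:=p_0+\frac r{(1-r)^2}.
\]
Proposition~\ref{prop:up} with $c=1$ shows that $\eta$ is at most the odd integer in $[p_0,p_0+2)$, which is at least $3$ because $p_0>1$. This settles the case $r\ge1/2$, in which $p\ge p_0+2$.

Let $r<1/2$, so that $p-1\ge(1-\rho)/a>3$, and suppose that $\eta>p$. Let $2m+1$ be the odd integer in $[p,p+2)$ and put $c=(p-1)/(2m)$. Then $0\le1-c\le2a/(1-\rho)$, and $\eta(c)>2m+1$ by Lemma~\ref{lem:poly}(b). Proposition~\ref{prop:up} gives
\[
\frac r{(1-r)^2}=p-p_0<\frac{\rho}{1-\rho}\Big(1+\frac1k\Big)\le\frac{r^2}{1-r^2}\Big(1+\frac1{(1-r)^2}\Big).
\]
This rearranges to $1<2r-r^2(1-r)$, which is false for $r<1/2$.
\end{proof}

\subsection{Lower bound for the asymptotic tail-index}
We now have to bound $\|KF\|^2$ for every polynomial $F$. We use a weighted Cauchy--Schwarz inequality, in the manner of Schur's test. Inequalities between operators are meant as inequalities of quadratic forms.

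\begin{lemma}\label{lem:schur}
For any numbers $v_i>0$ and $w_{ij}=w_{ji}\ge0$,
\[
\sum_{i,j}w_{ij}K_i^*K_j\le\sum_{i,j}w_{ij}\,v_iN_i\,\frac{s_j}{v_j}\big(N_j+1-2\cdot\mathbf 1_{i=j}\big).
\]
\end{lemma}

\begin{proof}
Write $F(N)$ for the coefficients of $F$ in the orthonormal basis. Fix a multi-index $L$ and put
\[
X_i=(K_iF)(L)=\sqrt{s_i(L_i+1)(L_i+2)}\,F(L+2e_i),\qquad Y_i=\frac{s_i(L_i+1)}{v_i}.
\]
From $2X_iX_j\le X_i^2Y_j/Y_i+X_j^2Y_i/Y_j$ we get
\[
\sum_{i,j}w_{ij}X_iX_j\le\sum_{i,j}w_{ij}\,v_i(L_i+2)F(L+2e_i)^2\,Y_j .
\]
Sum over $L$ and substitute $N=L+2e_i$. This produces the terms of the claimed bound with $N_i\ge2$. The remaining terms are nonnegative.
\end{proof}

The right choice of the weights $v_i$ depends on the value of $\Theta$. We therefore cut $F$ into pieces on which $\Theta$ is nearly constant, and choose the weights separately on each piece.

\begin{proposition}\label{prop:low}
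Let $0<q\le\widehat\eta-2$, and let $p\ge2$ be an integer with $p\ge(1-\rho)q$. Put
\[
\beta=\max\Big\{\frac pq,\ r+(1-r)\frac pq\Big\},\qquad \zeta_0=\frac{1-r}{a}.
\]
If $\zeta_0\ge64r$, then
\begin{equation}\label{eq:low}
\kappa_p+\frac{2(\kappa_p-\rho)}{p}-\beta\ \le\ \Big(\frac{8\beta}{3}+\frac{\pi^2}{4}\Big)\frac r{\zeta_0}.
\end{equation}
\end{proposition}

\begin{proof}
All operators below act on $\cP_p$. Let
\[
S=\sum_is_iN_i,\qquad R=\sum_ia_iN_i,\qquad E=\sum_{i,j}(\theta_i-\theta_j)^2K_i^*K_j ,
\]
and note that $R\le a\Theta$.

\emph{Step 1: three operator inequalities.} Lemma~\ref{lem:schur} with $w_{ij}=1$ and $v_i=\theta_i$ gives
\begin{equation}\label{eq:op1}
K^*K+2S\le\Theta(\rho+R).
\end{equation}
Next, given $\zeta>0$, let $y=\zeta/\beta$ and take $k$ from Lemma~\ref{lem:I}(c). Then $kp+U\le\frac pq(y-U)+U\le\beta y$, because $0\le U\le ry$. Apply Lemma~\ref{lem:schur} with $w_{ij}=1$ and $v_i=\theta_i+k-u_i$, so that $s_i/v_i=u_i/y$. With $T=\sum_iu_iN_i$ we obtain
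\begin{equation}\label{eq:op2}
K^*K+2S\le\frac{(\Theta+kp-T)(T+U)}{y}\le\frac{(\Theta+\beta y)^2}{4y}
=\beta\,\Theta\Big(1+\frac{(\Theta-\zeta)^2}{4\zeta\Theta}\Big).
\end{equation}
Finally take $w_{ij}=(\theta_i-\theta_j)^2\le1$ and $v_i=\theta_i$. Using $a_j\le a\theta_j$, then $w_{ij}\le(1-\theta_i)^2+(1-\theta_j)^2$, and then $\theta_i(1-\theta_i)\le1/4$, we get
\begin{equation}\label{eq:op3}
E\le\rho\Theta+2a\Theta\sum_i\theta_i(1-\theta_i)^2N_i
\le\rho\Theta+\frac a2\Theta(p-\Theta)\le\Theta\Big(\rho+\frac{ap-R}{2}\Big).
\end{equation}

\emph{Step 2: estimates for a maximizer.} Let $F$ attain $\kappa_p$, normalized by $\langle F,\Theta F\rangle=1$. The matrix of $K$ has nonnegative entries, so we may assume that $F$ has nonnegative coefficients. By \eqref{eq:op1}, $\langle F,\Theta RF\rangle\ge\kappa_p-\rho$. Chebyshev's sum inequality with weights $N_i/p$ gives $S\ge\Theta R/p$. Testing with $x_1^p$ shows $\kappa_p\ge(p-1)a$. Together with \eqref{eq:op3} and $a\le\rho$, these facts yield
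\begin{equation}\label{eq:apriori}
\langle F,SF\rangle\ge\frac{\kappa_p-\rho}{p},\qquad
\langle F,EF\rangle\le\rho+\frac{ap-\kappa_p+\rho}{2}\le2\rho .
\end{equation}

\emph{Step 3: localization.} Let $\ell=2\sqrt{r\zeta_0}$, so that $\ell\le\zeta_0/4$. For $\zeta\in\R$ define
\[
F_\zeta=\chi(\Theta-\zeta)F,\qquad \chi(t)=\ell^{-1/2}\cos\Big(\frac{\pi t}{2\ell}\Big)\mathbf 1_{|t|\le\ell}.
\]
Since $\int\chi^2=1$ and $\int(\chi')^2=\pi^2/(4\ell^2)$, we have
\[
\int\chi(t-\zeta)\chi(t'-\zeta)\,d\zeta\ge1-\frac{\pi^2(t-t')^2}{8\ell^2}.
\]
The operator $K_i^*K_j$ has nonnegative entries and changes the value of $\Theta$ by $2(\theta_i-\theta_j)$. As $F$ has nonnegative coefficients, it follows that
\begin{equation}\label{eq:ims}
\int\|KF_\zeta\|^2\,d\zeta\ge\kappa_p-\frac{\pi^2}{2\ell^2}\langle F,EF\rangle\ge\kappa_p-\frac{\pi^2r}{4\zeta_0}.
\end{equation}

If $\zeta\le\zeta_0-\ell$, then $\Theta\le\zeta_0$ on the monomials of $F_\zeta$. On these monomials
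\[
\rho+R\le\rho+1-r\le r+(1-r)(1-\rho)\le\beta,
\]
and we use \eqref{eq:op1}. If $\zeta>\zeta_0-\ell$, then $\zeta\ge3\zeta_0/4$, and $\Theta\ge\zeta_0/2$ on the monomials of $F_\zeta$. On these monomials
\[
\frac{(\Theta-\zeta)^2}{4\zeta\Theta}\le\frac{2\ell^2}{3\zeta_0^2}=\frac{8r}{3\zeta_0},
\]
and we use \eqref{eq:op2}. In both cases
\[
\|KF_\zeta\|^2+2\langle F_\zeta,SF_\zeta\rangle\le\beta\Big(1+\frac{8r}{3\zeta_0}\Big)\langle F_\zeta,\Theta F_\zeta\rangle .
\]
Integrate over $\zeta$. Since $S$ and $\Theta$ are diagonal, their terms integrate to $\langle F,SF\rangle$ and $1$. Now \eqref{eq:apriori} and \eqref{eq:ims} give \eqref{eq:low}.
\end{proof}

The lower bound in Theorem~\ref{thm:main} follows by applying Proposition~\ref{prop:low} to the largest even integer $p\le\eta$. The computation is carried out in Supplement~\ref{sm:lower}.

\subsection{Discussion of theoretical results}
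Theorem~\ref{thm:main} gives exact answers in two regimes where \eqref{eq:JKR} does not. Both corollaries are proved in Supplement~\ref{sm:cor}. The first concerns the high-dimensional scaling for which hSGD was designed.

\begin{corollary}\label{cor:high}
Fix $\delta\ge0$ and let $d\to\infty$. Suppose that the empirical distribution of the numbers $h_i=\lambda_i^2/n$ converges weakly to $\nu$, that $h_1\to h_+\in(0,\infty)$, and that $\gamma d/(2B)\to g>0$, where $g\int h^2(h+\delta)^{-1}\nu(dh)<1$. Then
\[
\lim_{d\to\infty}\frac\eta d=\inf_{k>0}\frac1k\max_{y}\Big\{\frac yg-\frac12\int\Big(h+\delta+k-\sqrt{(h+\delta+k)^2-4h^2y}\Big)\nu(dh)\Big\},
\]
where $y$ ranges over $[0,(h_++\delta+k)^2/(4h_+^2)]$. If $\nu((0,h_+))>0$, this limit lies strictly between $\lim\eta_*/d$ and $\lim\eta^*/d$.
\end{corollary}

Outliers are allowed here: $h_+$ need not belong to the support of $\nu$. The second corollary concerns a fixed data set.

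\begin{corollary}\label{cor:small}
Fix $A$, $b$, $\delta$ and $B$, and let $\vartheta_i=(\lambda_i^2+n\delta)/(\lambda_1^2+n\delta)$. As $\gamma\to0$,
\[
\eta=1+\frac{2nB(\lambda_1^2+n\delta)}{\gamma\lambda_1^4}
-\frac12\sum_{i=2}^d\Big(1+\vartheta_i-\sqrt{(1+\vartheta_i)^2-4\lambda_i^4/\lambda_1^4}\Big)+O(\sqrt\gamma).
\]
\end{corollary}

The first two terms are $\eta^*$. Direction $i$ thus lowers the tail-index by the smaller root of $t^2-(1+\vartheta_i)t+\lambda_i^4/\lambda_1^4$, which lies between $\frac12\lambda_i^4/\lambda_1^4$ and $\lambda_i^4/\lambda_1^4$. The two bounds in \eqref{eq:JKR} assign the values $\lambda_i^2/\lambda_1^2$ and $0$ to this contribution.

\section{Examples}
We illustrate the results for three spectra with $\delta=0$. Values marked $\approx$ are numerical evaluations of \eqref{eq:etahat}, and no proof depends on them.

\emph{Isotropic data.} If all singular values are equal, then $I(k)=(1+k-\rho)^2/(4a)$ and $q_-=q_+$. Hence $\eta=\widehat\eta=2+1/a-d$.

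\emph{Two dimensions.} Let $d=2$, $\lambda_2^2=\lambda_1^2/2$ and $a=6/(16+\sqrt{13})$. The positive polynomial
\[
V=\frac{a}{8-24a}z_1^4+z_1^2z_2^2+\frac{2a}{2-3a}z_2^4
\]
satisfies $\cL V=0$, and so $\cL V^{p/4}<0$ away from the origin for $2\le p<4$. By Lemma~\ref{lem:stab}, $\eta=4$ exactly. The bounds \eqref{eq:JKR} give the interval $[3.767,4.268]$, Proposition~\ref{prop:elem} gives $[3.985,4.018]$, and $\widehat\eta\approx4.004$.

\emph{High dimension.} Let half of the $\lambda_i^2$ equal $\lambda_1^2$ and the other half equal $\lambda_1^2/2$, and let $\gamma=\gamma_c/4$. Then \eqref{eq:JKR} gives $2.25d+2\le\eta\le3d+1$. Theorem~\ref{thm:main} places $\eta$ in $[\widehat\eta-20,\widehat\eta+6]$ for every even $d$, where $(\widehat\eta-2)/d\approx2.389$ does not depend on $d$. For $d=10^4$, the length of the interval falls from $7499$ to $26$.

\section{Conclusion}
A variational problem in two variables determines the tail-index of hSGD up to an error controlled by $\gamma/\gamma_c$ alone. This identifies the leading term in high dimension and the constant term for small learning rates. The error bound in \eqref{eq:main} diverges as $\gamma\uparrow\gamma_c$, and we do not know whether $|\eta-\widehat\eta|$ is bounded by an absolute constant up to the threshold. For $\gamma\ge\gamma_c$ we show only that $\eta\le2$. Like the theorems of \cite{JKR}, our results concern the diffusion and make no claim about the discrete iteration.

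\appendix
\section{Supplementary material}

\subsection{Proofs of the auxiliary lemmas}\label{sm:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
(i)$\Rightarrow$(ii). Let $W'$ be a Brownian motion in $\R^d$ independent of $\mathbf W$. The equation
\[
dZ_t=-D(Z_t-\mu)\,dt+\Gamma(d\mathbf W_t\,Z_t+dW'_t)
\]
has the same generator as \eqref{eq:Z}, whose coefficients are Lipschitz. The two solutions therefore have the same law. Put $M_{u,t}=M_tM_u^{-1}$. By variation of constants, $Z_t$ is Gaussian conditionally on $\mathbf W$, with covariance
\[
C_t=\int_0^tM_{u,t}\Gamma^2M_{u,t}^\top\,du .
\]
Let $\sigma_j>0$ be the smallest eigenvalue of $\int_{j-1}^jM_{u,j}\Gamma^2M_{u,j}^\top\,du$. For an integer $J$ we have $\operatorname{tr}C_J\ge\sum_{j=1}^J\sigma_j\|M_{j,J}\|^2$. The $\sigma_j$ are identically distributed. Moreover, $\sigma_j$ is independent of $M_{j,J}$, which has the law of $M_{J-j}$. Jensen's inequality and the superadditivity of $t\mapsto t^{p/2}$ give
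\[
\E|Z_J|^p\ge\E(\operatorname{tr}C_J)^{p/2}\ge\E[\sigma_1^{p/2}]\sum_{j=0}^{J-1}\E\|M_j\|^p .
\]
If $p<\eta$ the left side is bounded, and (ii) follows.

(ii)$\Rightarrow$(iii). Choose $J$ with $\E\|M_J\|^p<1$ and put $V(z)=\int_0^J\E|M_tz|^p\,dt$. This function is $C^2$ because $p\ge2$, and $V^{1/p}$ is a norm by Minkowski's inequality. The Markov property gives $\E V(M_uz)=\int_u^{J+u}\E|M_tz|^p\,dt$. Differentiating at $u=0$ yields $\cL V(z)=\E|M_Jz|^p-|z|^p<0$ for $z\ne0$.

(iii)$\Rightarrow$(i). By compactness of the unit sphere, $\widetilde V=V^{p'/p}$ satisfies $\cL\widetilde V\le-2\varepsilon\widetilde V$ for some $p'>p$ and $\varepsilon>0$. Since $p'>2$, it extends to a $C^2$ function on $\R^d$. The generator of \eqref{eq:Z} is $\mathcal G=\cL+\sum_i(s_i\partial_i^2+\theta_i\mu_i\partial_i)$. The additional terms lower the degree of homogeneity, so $\mathcal G\widetilde V\le C-\varepsilon\widetilde V$ for some $C$. It\^o's formula for $e^{\varepsilon t}\widetilde V(Z_t)$, with localization and Fatou's lemma, gives $\E\widetilde V(Z_t)\le\widetilde V(Z_0)+C/\varepsilon$. Thus $\eta\ge p'>p$.
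\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:I}]
Write
\begin{equation}\label{eq:ui}
u_i=\frac{2s_iy}{\theta_i+k+\omega_i}=\frac{s_iy}{\theta_i+k}\cdot\frac{2}{1+\sqrt{1-4s_iy/(\theta_i+k)^2}}.
\end{equation}
By \eqref{eq:order} the last factor is largest for $i=1$. Hence
\[
u_1\le U\le\frac{\rho_k}{a}u_1,\qquad\text{where}\quad\rho_k:=\sum_ia_i\frac{\theta_i(1+k)}{\theta_i+k}\le\rho .
\]
As $y$ runs through its range, $u_1$ runs through $[0,(1+k)/2]$. This proves (a).

Since $ay=u_1(1+k-u_1)$, maximizing over $u_1$ gives
\begin{equation}\label{eq:Ibounds}
4k(1-\rho_k)\le(1+k-\rho_k)^2\le4aI(k)\le(1+k-a)^2 .
\end{equation}
The lower estimate gives $\widehat\eta-2\ge(1-\rho)/a$, and the choice $k=1-a$ gives $\widehat\eta-2\le1/a-1$. The continuous function $I(k)/k$ diverges at $0$ and at $\infty$, so it has a minimizer $k_*$. By \eqref{eq:Ibounds}, $(1+k_*-\rho)^2\le4k_*$, which means $|\sqrt{k_*}-1|\le r$. This proves (b).

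For fixed $k\ge0$, the function $y-U(k,y)$ is strictly concave in $y$. Its derivative $1-\sum_is_i/\omega_i$ is at least $1-\rho$ at $y=0$ and tends to $-\infty$ at $y_{\max}(k)$. There is therefore a unique interior maximizer $y(k)$. It is continuous by the implicit function theorem, and $y(k)\ge I(k)\to\infty$ as $k\to\infty$.

If $y\le y(0)$, take $k=0$. Otherwise take $k>0$ with $y(k)=y$. In both cases $\sum_is_i/\omega_i\le1$. By \eqref{eq:ui} and the Cauchy--Schwarz inequality,
\[
\frac Uy\le\sum_i\frac{s_i}{\sqrt{(\theta_i+k)\omega_i}}
\le\Big(\sum_i\frac{s_i}{\theta_i+k}\Big)^{1/2}\Big(\sum_i\frac{s_i}{\omega_i}\Big)^{1/2}\le r .
\]
For $k=0$ this proves both claims of (c). For $k>0$ we also have $y-U=I(k)\ge(\widehat\eta-2)k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $\cL_c$ and $M^c$ be the operator and the matrix process for the coefficients $cs_i$.

(a) In the notation of \eqref{eq:pair}, $\cL_c=cK^*K-\Theta$. This operator is self-adjoint on $\cP_p$, and it is negative definite exactly when $c\kappa_p<1$. View $F\in\cP_p$ as a function of $z$. It\^o's formula gives $\E F(M^c_tz)=(e^{t\cL_c}F)(z)$. An eigenvector with a nonnegative eigenvalue is incompatible with Lemma~\ref{lem:stab}(ii), because $|F(z)|\le C|z|^p$. Conversely, let $p$ be even and let $\cL_c$ be negative definite. Then $|z|^p\in\cP_p$, so $\E|M^c_tz|^p\to0$ for every $z$. This implies Lemma~\ref{lem:stab}(ii).

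(b) By Lemma~\ref{lem:stab} there is a norm $\varphi$, of class $C^2$ away from the origin, such that
\[
\frac{\cL_c\varphi^p}{p\varphi^{p-1}}
=c|z|^2\sum_is_i\partial_i^2\varphi+c(p-1)|z|^2\sum_is_i\frac{(\partial_i\varphi)^2}{\varphi}-\sum_i\theta_iz_i\partial_i\varphi<0 .
\]
Replace $p$ by $p'$ and $c$ by $c(p-1)/(p'-1)\le c$. The last two terms are unchanged. The first does not increase, since $\varphi$ is convex. Lemma~\ref{lem:stab} gives the claim.
\end{proof}

\subsection{Lower bound}\label{sm:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Delta=10r/(1-r)^2$ and suppose that $\widehat\eta>\eta+\Delta$. By Lemma~\ref{lem:I}(b) and Proposition~\ref{prop:elem}, both $\eta-2$ and $\widehat\eta-2$ lie in $[(1-\rho)/a,1/a]$. Hence $\Delta<\rho/a$. Since $r(1-r)\le1/4$ and $r^2(1-r)\le4/27$, this gives
\[
\zeta_0=\frac{1-r}{a}>\frac{10}{r(1-r)}\ge\max\{40,\,64r\}.
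\]
Let $p$ be the largest even integer not exceeding $\eta$, and put
\[
\tau=p+2-\eta\in(0,2],\qquad q=\eta-2+\Delta=p+\Delta-\tau .
\]
Then $q<\widehat\eta-2\le1/a$, and both $p$ and $q$ exceed $(1-\rho)/a\ge\zeta_0>40$. In particular $p\ge(1-\rho)q$, so Proposition~\ref{prop:low} applies. As $p\le q+2$, we have $\beta\le1.05$. Writing $\Lambda=\kappa_p+2(\kappa_p-\rho)/p$, we obtain from \eqref{eq:low} and $qa\le1$ that
\begin{equation}\label{eq:contra}
q(\Lambda-\beta)\le5.3\,\frac r{1-r}.
\end{equation}

We now estimate the same quantity from below. First,
\[
\kappa_p\ge\frac{p-1}{\eta-1}.
\]
Otherwise Lemma~\ref{lem:poly}(a) would give $\eta(c)>p$ for $c=(\eta-1)/(p-1)$, and Lemma~\ref{lem:poly}(b) with $p'=\eta$ would give $\eta(1)>\eta$. Using $p=\eta-2+\tau$ and $\eta-1\ge1+(1-\rho)/a\ge1/\rho$, we find
\[
p(\Lambda-1)\ge\frac{(p+2)(p-1)}{\eta-1}-p-2\rho
=\tau+\frac{\tau^2-\tau-2}{\eta-1}-2\rho\ \ge\ \tau-\frac{17}4\rho .
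\]
Since $q/p\le1/(1-\rho)$, it follows that
\[
q(\Lambda-\beta)\ge\frac{q\tau}{p}+q(1-\beta)-\frac{17\rho}{4(1-\rho)}.
\]
If $p\le q$, the first two terms on the right sum to at least $\tau+(1-r)(\Delta-\tau)\ge(1-r)\Delta$. If $p>q$, their sum is
\[
\Delta-\frac{\tau(p-q)}{p}\ge\Delta-\frac4p\ge\Delta-\frac{4\rho}{1-\rho}.
\]
Finally, $\rho/(1-\rho)\le r/(2(1-r))$. In both cases, therefore,
\[
q(\Lambda-\beta)\ge(1-r)\Delta-\frac{33\rho}{4(1-\rho)}\ge\Big(10-\frac{33}{8}\Big)\frac r{1-r}=5.875\,\frac r{1-r}.
\]
This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Proofs of the corollaries}\label{sm:cor}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
The ratio $\rho$ converges to $g\int h^2(h+\delta)^{-1}\nu(dh)<1$. Hence $\eta-\widehat\eta=O(1)$ by Theorem~\ref{thm:main}.

To compute $\widehat\eta/d$, choose the time scale in which $\theta_i=h_i+\delta$ and $s_i=g_dh_i^2/d$, where $g_d=\gamma d/(2B)$. Replace $y$ by $(d/g_d)y$. Then $I(k)/d$ is the maximum in the statement, with $g_d$, $h_1$ and the empirical distribution in place of $g$, $h_+$ and $\nu$. Parametrize $y$ as a fraction of its largest allowed value, and extend the integrand continuously by taking the positive part under the square root. Uniform continuity on compact sets then shows that $I(k)/(dk)$ converges locally uniformly in $k>0$. By Lemma~\ref{lem:I}(b) the minimizers stay in a compact subset of $(0,\infty)$, so the infima converge as well.

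For the strict inequalities, return to $\theta_1=1$. By \eqref{eq:ui}, $U(1,y)\ge\frac y2\sum_is_i$. As $y_{\max}(1)=1/a$, this gives
\[
\widehat\eta\le2+I(1)\le\eta^*+1-\frac12\sum_i\frac{\lambda_i^4}{\lambda_1^4}.
\]
On the other side, \eqref{eq:Ibounds} gives
\[
\widehat\eta-\eta_*\ge\frac{\rho-\rho_{k_*}}{a}\ge\frac{k_*}{1+k_*}\sum_i\frac{a_i}{a}(1-\theta_i).
\]
If $\nu((0,h_+))>0$, both sums divided by $d$ have positive limits, and $k_*$ is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
In our normalization, $\theta_i=\vartheta_i$ and $s_i/a=\lambda_i^4/\lambda_1^4$ do not depend on $\gamma$, while $a$ is proportional to $\gamma$. The function
\[
H(k):=U(k,y_{\max}(k))=\frac12\sum_i\Big(\vartheta_i+k-\sqrt{(\vartheta_i+k)^2-(1+k)^2\lambda_i^4/\lambda_1^4}\Big)
\]
does not depend on $\gamma$ either. It is smooth on $(0,\infty)$, because each radicand vanishes identically if $\lambda_i=\lambda_1$ and is positive otherwise.

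For admissible $(k,y)$ we have $y_{\max}(k)-y=\omega_1^2/(4a)$. Moreover, $\omega_i^2$ exceeds its value at $y_{\max}(k)$ by $(s_i/a)\omega_1^2\le\omega_1^2$, so $0\le H(k)-U(k,y)\le d\omega_1/2$. Maximizing over $\omega_1$ gives
\[
0\le I(k)-\frac{(1+k)^2}{4a}+H(k)\le\frac{ad^2}{4}.
\]
Use the left inequality at $k_*$, together with $(1+k_*)^2\ge4k_*$, and the right inequality at $k=1$. This yields
\[
\frac1a-\frac{H(k_*)}{k_*}\le\widehat\eta-2\le\frac1a-H(1)+\frac{ad^2}{4}.
\]
By Lemma~\ref{lem:I}(b), $k_*=1+O(\sqrt\gamma)$. Theorem~\ref{thm:main} now gives $\eta=2+1/a-H(1)+O(\sqrt\gamma)$. The term $i=1$ contributes $1$ to $H(1)$, and the expansion follows.
\end{proof}

\end{document}
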